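\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\es}{\mathsf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Matching the Best Total Variation Penalty in Polynomial Time for Federated Learning with Overlapping Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Personalized federated learning has to fit a high-dimensional model at each node of a network from very few local data points. Generalized total variation minimization (GTVMin) does so by penalizing model differences along a similarity graph. When clusters overlap, the local models are combinations of $k$ shared atoms, and the appropriate penalty is the norm generated by these atoms. The atoms are unknown, and fitting them is a non-convex dictionary learning problem. We give a polynomial-time method that competes with the optimal value of GTVMin, minimized over all dictionaries. It applies to convex losses and needs no separation, incoherence, strong convexity, warm start or generative model. Suppose each node holds $m\geq 3$ data points and the graph permits pooling of $b\geq 1$ nodes. For every fixed $\gamma>0$, the excess loss is of order $(\log(kb)/(bm))^{1/2-\gamma}$, once the number of nodes is polynomial in $k,b,m$ and nearly linear in the dimension. No method can improve on $(\log k/(bm))^{1/2}$, even if it is given the dictionary. Without any graph, this yields a polynomial-time algorithm for multi-task sparse coding from (poly)logarithmically many data points per task.
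\end{abstract}

\begin{IEEEkeywords}
federated learning, total variation, dictionary learning, online learning, complex networks
\end{IEEEkeywords}

\section{Introduction}

In federated learning (FL), the nodes of a network train models jointly while keeping their data \cite{McMahan,Smith}. If the nodes differ, each needs its own model, and the dimension $d$ of this model is often far larger than the local sample size $m$.

Generalized total variation minimization (GTVMin) addresses this shortage with a similarity graph, penalizing the differences between the models at adjacent nodes \cite{Hallac,Sarcheshmeh}. Jung \cite{Jung} showed that GTVMin with a squared Euclidean penalty returns nearly constant models on every cluster with a large spectral gap and a small boundary. That analysis does not control the error of the cluster average. It therefore leaves open how well the learnt models predict, and how little local data is enough.

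The answer depends on the penalty. A node typically belongs to several clusters at once, such as a language, a region and a device type, or to each cluster to some degree \cite{Marfoq}. Its model is then a combination of $k$ shared atoms, and no two nodes need have the same model. Regularizing with the associated atomic norm \cite{Chandrasekaran} replaces $d$ by $\log k$ in the local sample size. Maurer, Pontil and Romera-Paredes \cite{Maurer} proved that this gain survives when the atoms are unknown. Their guarantee is for the global minimizer of a non-convex problem, which their algorithm is not guaranteed to find.

Efficient methods have needed more local data or stronger assumptions. Guarantees for alternating schemes require a warm start \cite{Ghosh} or concern stationary points \cite{Marfoq}. Trace norm regularization pays for the rank, which can be $k$ \cite{Pontil}. For linear regression with $k$ disjoint clusters, spectral methods need some nodes with about $\sqrt{k}$ data points \cite{Kong,Jain}. Sum-of-squares relaxations reduce this to about $k^{O(1/p)}$, using $d^{O(p)}$ nodes \cite{Batch}. Mixtures of $k$ spherical Gaussians, or of $k$ regressions with standard Gaussian features, admit polynomial-time algorithms \cite{LiLiu,DK,Cao}. These count distinct models, however, and membership in $s$ out of $k$ clusters produces $\binom{k}{s}$ of them.

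The closest result for arbitrary dictionaries is due to Hazan and Ma \cite{HazanMa}. They compress combinations of $k$ atoms to a length proportional to $k^{1/p}$, using $d^{O(p)}$ examples and sum-of-squares. A logarithmic dependence on $k$ thus has quasi-polynomial cost.

{\bf Contribution.} We construct an FL method that competes with GTVMin under the best atomic norm. It attains the factor $k^{1/p}$ for general convex losses, and the exponent $p$ no longer falls on the dimension. As a result, polynomial time suffices for a logarithmic dependence on $k$, at a rate whose exponent is arbitrarily close to the minimax one. To our knowledge, this is the first such guarantee for the problem of \cite{Maurer}. With an informative similarity graph, three data points per node suffice. The method never estimates the dictionary. Instead, the network learns the update rule that its nodes then apply to their own gradients.

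{\bf Outline.} Section \ref{sec_problem} sets up the problem and describes the method. Section \ref{sec_main} states the guarantee, a lower bound and some consequences. Sections \ref{sec_proof} and \ref{sec_lower} contain the proofs.

\section{Problem Formulation}
\label{sec_problem}

Section \ref{sec_cfl} specifies the data and the cluster structure. Sections \ref{sec_graph} and \ref{sec_gtv} introduce the graph and the GTVMin benchmark, and Section \ref{sec_method} presents the method. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the spectral norm of a matrix. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

\subsection{Clustered Federated Learning}
\label{sec_cfl}

Each node $i=1,\ldots,n$ holds $m\geq3$ data points drawn from its own distribution $\mathcal{P}_i$. All data points are independent. Model parameters lie in a closed convex set $\cW\subseteq\R^d$, with Euclidean projection $\Pi$. The expected loss of $w\in\cW$ at node $i$ is $L_i(w)$. We access it only through a stochastic gradient $g(w;z)$ computed from a data point $z$.

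\begin{assumption}
\label{ass}
Each $L_i$ is convex on $\cW$. For every $w\in\cW$ and $z\sim\mathcal{P}_i$, the mean $\E\,g(w;z)$ is a subgradient of $L_i$ at $w$, and
\begin{equation}
\E\ip{v}{g(w;z)}^2\leq\sigma^2\|v\|^2\quad\text{for all }v\in\R^d.
\end{equation}
\end{assumption}

The gradient itself may have norm of order $\sigma\sqrt d$, so a node cannot in general learn alone when $m\ll d$.

Fix a tail exponent $\beta\in[0,1]$. A \emph{dictionary} is a list $D=(v_1,\ldots,v_k)$ of atoms with $\|v_j\|\leq1$ and
\begin{equation}
\label{eq_tail}
\|\ip{v_j}{g(w;z)}\|_{L^q(\mathcal{P}_i)}\leq\sigma q^{\beta}\quad\text{for all }i,\ j,\ w\in\cW,\ q\geq2.
\end{equation}
The values $\beta=0,\frac12,1$ correspond to bounded, sub-Gaussian and sub-exponential tails. Let $\mathbb{D}_k$ be the set of all dictionaries with $k$ atoms. Atoms may be arbitrarily correlated, and $k$ may exceed $d$. The atomic norm is
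\[
\|w\|_D:=\min\Big\{\sum_j|c_j|:\ w=\sum_jc_jv_j\Big\},
\]
with value $\infty$ outside the span of $D$.

We describe cluster structure by the condition $\|w^{(i)}\|_D\leq B$ on the local models. It covers $k$ disjoint clusters with models $Bv_j$, and soft clusters, where $w^{(i)}$ is a convex combination of these models. It also covers overlapping clusters $\cC_1,\ldots,\cC_k$ with $w^{(i)}=\sum_{j:\,i\in\cC_j}v_j$, if each node lies in at most $B$ of them.

{\bf Example.} Consider linear prediction from features with sub-Gaussian norm $O(1)$. For the hinge, logistic or absolute loss, Assumption \ref{ass} holds with $\sigma=O(1)$, and every unit vector satisfies \eqref{eq_tail} with $\beta=\frac12$. For the squared loss on the unit ball, with labels of sub-Gaussian norm $O(1)$, the same holds with $\beta=1$. The feature distributions may differ between nodes and may be degenerate.

{\bf Example.} Each user $i$ reports $m$ ratings $y\in[-1,1]$ of items $l$ drawn uniformly from $\{1,\ldots,d\}$. Take $\cW=[-1,1]^d/\sqrt d$ and the loss $(\sqrt d\,w_l-y)^2$. Then Assumption \ref{ass} holds with $\sigma=4$, and every element of $\cW$ satisfies \eqref{eq_tail} with $\beta=0$.

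\subsection{Similarity Graph}
\label{sec_graph}

The nodes form a connected undirected graph with edge set $\mathcal{E}$, weights $A_{i,i'}>0$ and Laplacian $\mL$. We normalize each weight by the effective resistance of its edge,
\[
\omega_{i,i'}:=A_{i,i'}\big(\mL^{+}_{i,i}+\mL^{+}_{i',i'}-2\mL^{+}_{i,i'}\big).
\]
Draw a spanning tree with probability proportional to the product of its weights. By Kirchhoff's theorem, it contains the edge $\{i,i'\}$ with probability $\omega_{i,i'}$ \cite[Ch.~4]{LyonsPeres}. In particular, the $\omega_{i,i'}$ sum to $n-1$.

These weights are controlled by the two cluster characteristics used in \cite{Jung}. Let $|\partial\cC|$ be the total weight $A$ of the edges leaving $\cC$. Let $\lambda_2(\cC)$ be the second smallest Laplacian eigenvalue of the subgraph induced by $\cC$. For a partition into $k$ clusters with $\lambda_2(\cC)>0$,
\begin{equation}
\label{eq_cut}
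\sum_{\{i,i'\}\text{ between clusters}}\omega_{i,i'}\ \leq\ \Phi:=\sum_{\cC}\Big(1+\frac{|\partial\cC|}{\lambda_2(\cC)}\Big).
\end{equation}

To see this, split $\mL=\mL_0+\mL_1$ into the edges within and between clusters. The left side of \eqref{eq_cut} equals $\tr(\mL_1\mL^+)=\sum_y y^T\mL_1y$, where $y$ runs over any $\mL$-orthonormal basis of $\mathbf{1}^\perp$. Choose $n-k$ of the basis vectors in the range of $\mL_0$. Since $\mL\succeq\mL_0$, these satisfy $\sum yy^T\preceq\mL_0^+$. They contribute at most $\tr(\mL_1\mL_0^+)\leq\sum_\cC|\partial\cC|/\lambda_2(\cC)$, because $\mL_0^+$ is block diagonal. Each of the other $k-1$ vectors contributes at most one.

\subsection{Generalized Total Variation Minimization}
\label{sec_gtv}

Every dictionary defines a total variation
\[
\TV_D(w):=\sum_{\{i,i'\}\in\mathcal{E}}\omega_{i,i'}\big\|w^{(i)}-w^{(i')}\big\|_D
\]
and an instance of GTVMin, whose optimal value is
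\begin{equation}
\label{eq_opt}
\mathrm{OPT}_D(\alpha):=\inf\Big\{\sum_{i=1}^nL_i(w^{(i)})+\alpha\,\TV_D(w):\ w^{(i)}\in\cW,\ \|w^{(i)}\|_D\leq B\Big\}.
\end{equation}
Our benchmark is $\inf_{D\in\mathbb{D}_k}\mathrm{OPT}_D(\alpha)$. It uses the true expected losses and chooses the penalty with full knowledge of them.

\subsection{Learning the Update Rule}
\label{sec_method}

The method takes as input $\sigma$, $B$, a pooling size $b\geq1$ and an even degree $p\geq 2$. Put
\begin{equation}
\label{eq_par}
m_0:=\lfloor m/3\rfloor,\quad T:=bm_0,\quad\theta:=\sqrt{p/T},\quad K:=\lceil(eT/p)^p\rceil,\quad\nu:=4dK^{13}.
\end{equation}
We always have $p\leq T$, so that $K\geq\max\{e^p,eT\}$. Each node sets aside three disjoint parts of its data, with $m_0$ points each.

{\bf Blocks.} As in \cite{CesaBianchi}, draw the random spanning tree and list its nodes in depth-first order. Cut the list into $N:=\lceil n/b\rceil$ blocks of $b$ consecutive nodes. Fill up the last block with dummy nodes whose loss and gradient vanish.

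{\bf Update rules.} Let $\HH:=\R^{d+1}$ and $\psi(h):=(1,\theta h)\in\HH$ for $h\in\R^d$. An update rule is a tensor $F\in\HH^{\otimes T}$. A \emph{run} of $F$ on a block has $T$ steps, and the nodes of the block perform $m_0$ steps each, in order. Step $t$ computes the vector $x_t\in\R^d$ defined by
\begin{equation}
\label{eq_rule}
\ip{x_t}{h}=\big\langle F,\ \psi(h_1)\otimes\cdots\otimes\psi(h_{t-1})\otimes(0,\theta h)\otimes\psi(0)^{\otimes(T-t)}\big\rangle\quad\text{for all }h\in\R^d.
\end{equation}
It then takes a new data point $z_t$ of the current node and forms
\begin{equation}
\label{eq_h}
w_t:=\Pi(x_t),\qquad h_t:=\frac{g(w_t;z_t)}{2\sigma}+\frac{x_t-w_t}{2\|x_t-w_t\|},
\end{equation}
with $0/0:=0$. The last term accounts for the constraint, in the manner of \cite{Cutkosky}. Write
\[
Z_s:=\psi(h_s)\otimes\cdots\otimes\psi(h_T),\qquad Z_{T+1}:=1,\qquad Z^0:=\psi(0)^{\otimes T}.
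\]
Summing \eqref{eq_rule} with $h=h_t$ telescopes to
\begin{equation}
\label{eq_tele}
\sum_{t=1}^T\ip{h_t}{x_t}=\ip{F}{Z_1-Z^0}.
\end{equation}
This correspondence between multi-affine polynomials and sequential predictors goes back to Cover \cite{Cover}.

{\bf Training.} A server maintains growing subspaces $\cS_s\subseteq\HH\otimes\cS_{s+1}$ for $s=1,\ldots,T$, where $\cS_{T+1}:=\R$. Let $P_s$ be the orthogonal projection onto the current $\cS_s$, and set
\begin{equation}
Y_s:=\psi(h_s)\otimes P_{s+1}Z_{s+1}.
\end{equation}
Initially $F_1:=0$, and $\cS_s$ is spanned by $\psi(0)^{\otimes(T-s+1)}$.

The server collects information by \emph{polls}. A poll draws each block independently with probability $K^{-14}$. A drawn block responds unless it was drawn in an earlier poll. The result of the poll is $K^{14}/N$ times the sum of the responses. Each round $r=1,\ldots,K^5$ has two stages.
\begin{enumerate}
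\item For $s=T,T-1,\ldots,1$, hold a poll. A responding block runs $F_r$ on the first part of its data. It then repeats steps $s,\ldots,T$ on the second part, starting from the same $h_1,\ldots,h_{s-1}$. This gives two copies of $Y_s$. Each copy is replaced by zero if its squared norm exceeds $K^{17}\nu$. Calling the results $\widetilde Y,\widetilde Y'$, the block responds with $(\widetilde Y\widetilde Y'^T+\widetilde Y'\widetilde Y^T)/2$.

The result $\widehat M_s$ is a symmetric operator on $\HH\otimes\cS_{s+1}$. Enlarge $\cS_s$ by eigenvectors for the $K^8$ largest eigenvalues of $\widehat M_s$, or for all eigenvalues if there are fewer.

\item Hold a poll in which a responding block runs $F_r$ on the first part of its data and returns $P_1Z_1$. Subtract $Z^0$ from the result and project onto the ball of radius $\sqrt K$ in $\cS_1$. Call the outcome $\widehat\Delta_r$, and set
\[
F_{r+1}:=F_r-(2B/K)\widehat\Delta_r.
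\]
\end{enumerate}

{\bf Output.} Draw $r$ uniformly from $\{1,\ldots,K^5\}$. Every block runs $F_r$ on the third part of its data. Node $i$ outputs the average $\widehat w^{(i)}$ of the $w_t$ over its own $m_0$ steps.

{\bf Cost.} No large tensor is written down. We have $\dim\cS_s\leq1+K^{13}$, and hence $\dim(\HH\otimes\cS_{s+1})\leq\nu$. An orthonormal basis of $\cS_s$ is stored by its coordinates in $\HH\otimes\cS_{s+1}$, which is the tensor train format \cite{Oseledets}. Enlarging a subspace appends basis vectors and pads old coordinates with zeros.

Every $F_r$ lies in $\cS_1$. Contracting the first factor of an element of $\cS_t$ with $\psi(h_t)$ gives an element of $\cS_{t+1}$, so \eqref{eq_rule} is evaluated by a forward recursion. Since $Y_s$ is the projection of $Z_s$ onto $\HH\otimes\cS_{s+1}\supseteq\cS_s$, we have
\begin{equation}
\label{eq_back}
P_sZ_s=P_sY_s.
\end{equation}
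Thus the $Y_s$ are evaluated by a backward recursion. The total number of operations is polynomial in $n$, $d$ and $K$. Here we count exact real arithmetic, random draws, symmetric eigendecompositions and evaluations of $g$ and $\Pi$.

Compressing a moment tensor one factor at a time is an idea of Li and Liu \cite{LiLiu}, developed further in \cite{DK,Cao}. Multiplying two independent estimates to cancel noise is used in \cite{Kong,Jain}. Those works consider a fixed mixture distribution. Here, each gradient depends on the earlier ones through the rule being trained. This is why stage 1 branches the run and proceeds backwards in time. Stage 2 trains a rule on its own trajectories with a no-regret learner, as in \cite{Ross}.

\section{Main Result}
\label{sec_main}

Suppose a rule overlooks a useful atom. The gradients of the affected blocks then drift along this atom, and the drift shows in their moments of order $p$. Training keeps correcting the rule as long as such moments can be exploited. The following theorem quantifies the outcome.

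\begin{theorem}
\label{thm_main}
There is an absolute constant $c_0$ with the following property. Let Assumption \ref{ass} hold, let $p\geq 2$ be even with $p^{1+2\beta}\leq T$, and suppose that
\begin{equation}
\label{eq_n}
n\geq c_0\,K^{53}\,d\log(2d),
\end{equation}
with $T$ and $K$ as in \eqref{eq_par}. Then the method of Section \ref{sec_method} uses $n^{O(1)}$ operations and, for every $k\geq1$,
\begin{equation}
\label{eq_main}
\frac1n\sum_{i=1}^n\E\,L_i(\widehat w^{(i)})\ \leq\ \frac1n\inf_{D\in\mathbb{D}_k}\mathrm{OPT}_D(b\delta)+\delta B,
\qquad\delta:=c_0\,\sigma\,(kb^2)^{1/p}\sqrt{\frac{p}{bm}}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Section \ref{sec_proof}.
\end{proof}

Equivalently, the average excess loss over any feasible point $w$ of \eqref{eq_opt} is at most $\delta\big(B+\frac bn\TV_D(w)\big)$. We say that the graph \emph{permits pooling of $b$ nodes} if $\TV_D(w)\leq2Bn/b$. In that case the excess loss is at most $3\delta B$.

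\begin{corollary}
\label{cor}
Let Assumption \ref{ass} hold. Let $k\geq3$, $\ell:=\log(kb^2)$, $\gamma\in(0,\frac12)$ and $T\geq(3\ell/\gamma)^{1+2\beta}$. For suitable choices of $p$, the conclusion of Theorem \ref{thm_main} holds with
\begin{align}
\delta&=O\Big(\frac{\sigma}{\sqrt\gamma}\Big(\frac{\ell}{bm}\Big)^{1/2-\gamma}\Big)&&\text{if }n\geq d\log(2d)\,(kbm)^{O(1/\gamma)},\label{eq_poly}\\
\delta&=O\Big(\sigma\Big(\frac{\ell}{bm}\Big)^{1/2}\Big)&&\text{if }n\geq d\log(2d)\,(kb)^{O(\log(ebm/\ell))}.\label{eq_sharp}
\end{align}
\end{corollary}
\begin{proof}
Put $x:=T/\ell\geq6$. For \eqref{eq_poly}, let $p$ be the least even integer with $p\geq\ell/(\gamma\log x)$. Then $p\leq3\ell/\gamma$ and $(kb^2)^{1/p}\leq x^\gamma$, which gives the stated $\delta$. Moreover $eT/p\leq e\gamma x\log x\leq x^2$, so $(eT/p)^p\leq e^{2\ell/\gamma}x^4$.

For \eqref{eq_sharp}, let $p$ be the least even integer with $p\geq\ell$. Then $p\leq3\ell$, $(kb^2)^{1/p}\leq e$ and $(eT/p)^p\leq(ex)^{3\ell}$.
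\end{proof}

A standard information-theoretic argument shows that knowing the dictionary would help very little.

\begin{theorem}
\label{thm_lower}
Let $d=k\geq4$, let $b$ divide $n$, and let the graph be a path with unit weights. Let $D$ be the standard basis. For every estimator, there is an instance satisfying Assumption \ref{ass} and \eqref{eq_tail} with $\beta=0$, and a feasible point $w$ of \eqref{eq_opt} with $\TV_D(w)\leq2Bn/b$, such that
\[
\frac1n\sum_{i=1}^n\big(\E\,L_i(\widehat w^{(i)})-L_i(w^{(i)})\big)\geq\frac{\sigma B}{8}\min\Big\{1,\sqrt{\frac{\log k}{bm}}\Big\}.
\]
\end{theorem}
\begin{proof}
The proof is given in Section \ref{sec_lower}.
\end{proof}

Thus the rate \eqref{eq_sharp} is minimax optimal up to a constant whenever $b\leq k$. The rate \eqref{eq_poly} comes arbitrarily close in the exponent, at a cost that is polynomial in all problem parameters.

{\bf No graph.} Since the $\omega_{i,i'}$ sum to $n-1$, every graph permits $b=1$. This is the setting of \cite{Maurer}. By \eqref{eq_poly}, we come within $\epsilon\sigma B$ of the best dictionary and the best coefficients using
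\[
m=O_\gamma\big(\epsilon^{-2/(1-2\gamma)}\log k+\log^{1+2\beta}k\big)\quad\text{and}\quad n=d\log(2d)\,(k/\epsilon)^{O_\gamma(1)}.
\]
In the ratings example, suppose the mean ratings of each user are a convex combination of $k$ arbitrary profiles in $[-1,1]^d$. The rating matrix can then have rank $k$. Nevertheless, $O_\epsilon(\log k)$ ratings per user suffice to complete it in polynomial time with mean squared error $\epsilon$.

{\bf Disjoint clusters.} Take a partition into $k$ clusters as in \eqref{eq_cut}. Suppose the expected losses satisfy the clustering assumption of \cite{Jung}, namely $\sum_{i\in\cC}L_i(\overline w^{(\cC)})\leq\varepsilon^{(\cC)}$. Here $\overline w^{(\cC)}\in\cW$, and the vectors $\overline w^{(\cC)}/B$ form a dictionary. By \eqref{eq_cut}, these models have total variation at most $2B\Phi$. For $b\leq n/\Phi$, Theorem \ref{thm_main} therefore gives
\[
\frac1n\sum_{i=1}^n\E\,L_i(\widehat w^{(i)})\leq\frac1n\sum_\cC\varepsilon^{(\cC)}+3\delta B.
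\]
The ratios $|\partial\cC|/\lambda_2(\cC)$ now control the entire prediction error. On a large network, $m=3$ is enough for accuracy $\epsilon\sigma B$ as soon as $n/\Phi$ exceeds a polynomial in $\log k$ and $1/\epsilon$.

{\bf Limitations.} The exponent in \eqref{eq_n} is large and has not been optimized, so the method is not practical as it stands. It uses a server during training. It controls the average expected loss and does not recover the atoms. For this reason it does not subsume the parameter recovery results of \cite{Kong,Jain,Batch,Cao}. We do not know whether the rate \eqref{eq_sharp} can be attained at fully polynomial cost.

\section{Proof of Theorem \ref{thm_main}}
\label{sec_proof}

We first show that the trained rule competes with every rule of moderate nuclear norm (Lemmas \ref{lem_mom}--\ref{lem_regret}). We then construct such a rule for each dictionary (Lemmas \ref{lem_poly} and \ref{lem_xi}).

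Condition on the spanning tree until the last step. A \emph{generic run} of $F$ picks a block uniformly at random and runs $F$ there on fresh data. We write $\E_F$ for the expectation over such a run, and $\cF_t$ for the $\sigma$-field generated by the block and the first $t$ steps. Assumption \ref{ass}, \eqref{eq_tail} and \eqref{eq_h} give
\begin{equation}
\label{eq_hmom}
\E_F[\ip{v}{h_t}^2\mid\cF_{t-1}]\leq\|v\|^2,\qquad\|\ip{v_j}{h_t}\|_{L^q}\leq q^\beta
\end{equation}
for all vectors $v$, atoms $v_j$ and $q\geq2$.

A \emph{unit product} is a tensor $V_1\otimes\cdots\otimes V_T$ with all $\|V_t\|\leq1$. The nuclear norm $\|G\|_*$ is the least $\sum|c_V|$ over all representations $G=\sum c_VV$ by unit products. Its dual is $\|G\|_{\rm inj}:=\sup_V\ip{G}{V}$. We have $\|G\|\leq\|G\|_*$.

\subsection{Analysis of the Training}

\begin{lemma}
\label{lem_mom}
For every rule $F$, all $s\leq t$ and every $\cF_{s-1}$-measurable tensor $G\in\HH^{\otimes(t-s+1)}$,
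\[
\E_F\big[\ip{G}{\psi(h_s)\otimes\cdots\otimes\psi(h_t)}^2\mid\cF_{s-1}\big]\leq K\|G\|^2.
\]
\end{lemma}
\begin{proof}
For $(c,v)\in\HH$, \eqref{eq_hmom} gives
\[
\E_F[\ip{(c,v)}{\psi(h_s)}^2\mid\cF_{s-1}]\leq(|c|+\theta\|v\|)^2\leq(1+\theta^2)\|(c,v)\|^2.
\]
Apply this to each fiber of $G$ along its first factor. Contracting that factor with $\psi(h_s)$ thus multiplies the expected squared norm by at most $1+\theta^2$. Repeat with the remaining factors in order of time, and use $(1+\theta^2)^T\leq e^p\leq K$.
\end{proof}

In round $r$, with the subspaces in force at the respective poll, define
\[
\overline Y_s:=\E_{F_r}[Y_s\mid\cF_{s-1}],\qquad M_s:=\E_{F_r}\big[\overline Y_s\overline Y_s^T\big],\qquad\Delta_r:=\E_{F_r}Z_1-Z^0.
\]
Since $Y_s$ is a projection of $Z_s$, Lemma \ref{lem_mom} implies
\begin{equation}
\label{eq_Y}
\E_{F_r}[Y_sY_s^T\mid\cF_{s-1}]\preceq KI,\qquad\|\overline Y_s\|^2\leq K,\qquad\tr M_s\leq K.
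\end{equation}
Likewise $\|\E_{F_r}Z_1\|^2\leq K$. As $\ip{Z_1}{Z^0}=\|Z^0\|^2=1$, also $\|\Delta_r\|^2\leq K$.

\begin{lemma}
\label{lem_poll}
In every round, $\E\|\widehat M_s-M_s\|\leq4K^{-7}$ for all $s$, and $\E\|\widehat\Delta_r-P_1\Delta_r\|\leq K^{-7}$.
\end{lemma}
\begin{proof}
Since $N\geq n/K$, condition \eqref{eq_n} with $c_0$ large enough gives
\begin{equation}
\label{eq_N}
\nu\log(2\nu)/N\leq K^{-38}.
\end{equation}
Fix a poll and condition on everything before it. Blocks that have not yet been drawn still hold fresh data. The error of $\widehat M_s$ has three sources.

\emph{Missing blocks.} There are $K^5(T+1)\leq K^6$ polls, so the expected fraction of previously drawn blocks is at most $K^{-8}$. By \eqref{eq_Y}, $M_s$ is an average over the blocks of matrices of norm at most $K$. Omitting the drawn blocks changes it by at most $K^{-7}$ in expectation.

\emph{Truncation.} Given $\cF_{s-1}$, the two copies of $Y_s$ are independent and identically distributed. By \eqref{eq_Y}, each has expected squared norm at most $K\nu$, so it is truncated with probability at most $K^{-16}$. By Cauchy--Schwarz, truncation moves its conditional mean by at most $\sqrt K\,K^{-8}$. That mean has norm at most $\sqrt K$ both before and after truncation. The resulting bias in $\widehat M_s$ is at most $2K^{-7}$.

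\emph{Fluctuation.} We use the matrix Bernstein inequality \cite[Thm.~6.1.1]{Tropp}. For independent, centered, symmetric matrices $X_a$ of size at most $\nu$, with $\|X_a\|\leq u$ and $\|\sum_a\E X_a^2\|\leq v$, it states that
\[
\E\Big\|\sum_aX_a\Big\|\leq\sqrt{2v\log(2\nu)}+\tfrac13u\log(2\nu).
\]
Apply it to the centered contributions of the blocks, for which $u=2K^{31}\nu/N$ is valid. The square of a response is at most
\[
\tfrac12\big(\|\widetilde Y'\|^2\,\widetilde Y\widetilde Y^T+\|\widetilde Y\|^2\,\widetilde Y'\widetilde Y'^T\big)
\]
in the semidefinite order. By conditional independence and \eqref{eq_Y}, this has mean at most $K^2\nu I$. Hence $v=K^{16}\nu/N$ is valid. By \eqref{eq_N}, the expected fluctuation is at most $K^{-7}$. This proves the first claim.

In stage 2, missing blocks cause an expected bias of at most $\sqrt K\,K^{-8}$. The total variance is at most $K^{14}\cdot K\nu/N\leq K^{-23}$. The final projection does not increase the error, since $\|P_1\Delta_r\|\leq\sqrt K$. The second claim follows from $K^{-7.5}+K^{-11.5}\leq K^{-7}$.
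\end{proof}

\begin{lemma}
\label{lem_compress}
After stage 1 of round $r$, we have $\E\|\Delta_r-P_1\Delta_r\|_{\rm inj}\leq3K^{-2}$.
\end{lemma}
\begin{proof}
Put $\xi_s:=\|\widehat M_s-M_s\|$. Let $y\in\HH\otimes\cS_{s+1}$ be orthogonal to $\cS_s$, with $\|y\|\leq1$. Then $y$ is orthogonal to the $K^8$ leading eigenvectors of $\widehat M_s$. Since $M_s\succeq0$ has trace at most $K$, all its eigenvalues beyond the first $K^8$ are at most $K^{-7}$. Weyl's inequality gives
\begin{equation}
\label{eq_small}
\E_{F_r}\ip{y}{\overline Y_s}^2=y^TM_sy\leq K^{-7}+2\xi_s.
\end{equation}
By \eqref{eq_back}, we have the telescoping identity
\[
Z_1-P_1Z_1=\sum_{s=1}^T\psi(h_1)\otimes\cdots\otimes\psi(h_{s-1})\otimes(Y_s-P_sY_s).
\]
Pair the $s$th term with a unit product $V$. The result is $\phi_s\ip{y_s}{Y_s}$, where $\phi_s:=\prod_{t<s}\ip{V_t}{\psi(h_t)}$ and $y_s$ is the projection of $V_s\otimes\cdots\otimes V_T$ onto the orthogonal complement of $\cS_s$ in $\HH\otimes\cS_{s+1}$.

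The factor $\phi_s$ is $\cF_{s-1}$-measurable, and $\E_{F_r}\phi_s^2\leq K$ by Lemma \ref{lem_mom}. With \eqref{eq_small},
\[
\big|\E_{F_r}[\phi_s\ip{y_s}{Y_s}]\big|=\big|\E_{F_r}[\phi_s\ip{y_s}{\overline Y_s}]\big|\leq\sqrt{K(K^{-7}+2\xi_s)}.
\]
This bound does not depend on $V$. Since $Z^0\in\cS_1$, we have $\Delta_r-P_1\Delta_r=\E_{F_r}[Z_1-P_1Z_1]$. Summing over $s$ and applying Jensen's inequality with Lemma \ref{lem_poll} gives the bound $3TK^{-3}\leq3K^{-2}$.
\end{proof}

From now on, $\E$ also averages over the final choice of $r$ and over the final run on a uniformly chosen block. The third part of the data is not used in training, so this run is a generic run of $F_r$.

\begin{lemma}
\label{lem_regret}
Every fixed tensor $G$ with $\|G\|_*\leq2BK^2$ satisfies
\[
\E\sum_{t=1}^T\ip{h_t}{x_t}\leq\E\ip{G}{Z_1-Z^0}+9B.
\]
\end{lemma}
\begin{proof}
By \eqref{eq_tele}, we have to bound the average over $r$ of $\E\ip{\Delta_r}{F_r-G}$. The subspaces only grow, so $F_r\in\cS_1$ throughout round $r$. Therefore
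\[
\ip{\Delta_r}{F_r-G}=\ip{\widehat\Delta_r}{F_r-G}+\ip{P_1\Delta_r-\widehat\Delta_r}{F_r-G}-\ip{\Delta_r-P_1\Delta_r}{G}.
\]
For the first term we use the analysis of online gradient descent \cite{Zinkevich}. With $\eta:=2B/K$,
\[
\ip{\widehat\Delta_r}{F_r-G}=\frac{\|F_r-G\|^2-\|F_{r+1}-G\|^2}{2\eta}+\frac\eta2\|\widehat\Delta_r\|^2.
\]
Its average over the $K^5$ rounds is at most $\|G\|^2/(2\eta K^5)+\eta K/2\leq2B$.

Next, $\|F_r-G\|\leq\eta K^5\sqrt K+\|G\|\leq4BK^{4.5}$. By Lemma \ref{lem_poll}, the second term has mean at most $B$. By Lemma \ref{lem_compress}, the third has mean at most $3K^{-2}\|G\|_*\leq6B$.
\end{proof}

\subsection{A Multi-Affine Potential}

A rule is affine in each gradient, so it cannot represent $(\sum_t\ip{v_j}{h_t})^p$. We use the elementary symmetric polynomial $\es_p(a):=\sum_{|I|=p}\prod_{t\in I}a_t$ as a substitute. The induction in the next proof follows the pattern of \cite{HeilmannLieb}.

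\begin{lemma}
\label{lem_poly}
For a finite real sequence $a$, let $S:=\sum_ta_t$, $Q:=\sum_ta_t^2$ and $\tau:=\max_t|a_t|$. If $p$ is even and $\Xi\geq\sqrt{pQ}+p\tau$, then
\[
S^p\leq2^p\,p!\,\es_p(a)+(28\,\Xi)^p.
\]
\end{lemma}
\begin{proof}
We may assume $\Xi>0$ and, after replacing $a$ by $-a$ if necessary, $S\geq0$.

Suppose first that $S<4\Xi$. For complex $\zeta$, the inequality $|1+\zeta|\leq\exp(\mathrm{Re}\,\zeta+|\zeta|^2/2)$ gives
\[
\Big|\prod_t(1+\zeta a_t)\Big|\leq\exp\big(|\zeta|S+|\zeta|^2Q/2\big).
\]
The right side is at most $e^{33p/32}$ on the circle $|\zeta|=p/(4\Xi)$. Cauchy's estimate for the coefficient of $\zeta^p$ yields $p!\,|\es_p(a)|\leq(4e^{33/32}\Xi)^p\leq(12\Xi)^p$. The claim follows from $4^p+24^p\leq28^p$.

Now suppose that $S\geq4\Xi$, so that $p\tau\leq S/4$ and $16pQ\leq S^2$. Let $\es_j^U$ denote $\es_j$ of the sequence with the indices in $U$ removed. We prove by induction on $j=1,\ldots,p$ that
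\begin{equation}
\label{eq_ind}
j\,\es_j^U\geq\tfrac S2\,\es_{j-1}^U>0\quad\text{whenever }|U|\leq p-j.
\end{equation}
For $j=1$ we have $\es_1^U\geq S-p\tau\geq3S/4$. Assume \eqref{eq_ind} for some $j<p$, and let $|U|\leq p-j-1$. For $t\notin U$,
\[
\es_j^U=\es_j^{U\cup\{t\}}+a_t\,\es_{j-1}^{U\cup\{t\}}\geq\Big(\frac S{2p}-\tau\Big)\es_{j-1}^{U\cup\{t\}}\geq\frac S{4p}\,\es_{j-1}^{U\cup\{t\}}.
\]
Since $\es_j^U>0$ by \eqref{eq_ind}, it follows that
\[
(j+1)\,\es_{j+1}^U=\es_1^U\es_j^U-\sum_{t\notin U}a_t^2\,\es_{j-1}^{U\cup\{t\}}\geq\Big(\frac{3S}4-\frac{4pQ}S\Big)\es_j^U\geq\frac S2\,\es_j^U.
\]
This completes the induction. Chaining \eqref{eq_ind} for $U=\emptyset$ gives $p!\,\es_p(a)\geq(S/2)^p$.
\end{proof}

\begin{lemma}
\label{lem_xi}
For an atom $v_j$, form $Q$ and $\tau$ from $a_t:=\ip{v_j}{h_t}$, $t=1,\ldots,T$, and put $\Xi_j:=\sqrt{pQ}+p\tau$. Then $\|\Xi_j\|_{L^p}\leq9\sqrt{pT}$ in a generic run of any rule.
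\end{lemma}
\begin{proof}
Let $q:=\max\{p,\log T\}$. By \eqref{eq_hmom}, $\|\tau\|_{L^p}\leq T^{1/q}q^\beta\leq eq^\beta$. Moreover, $pq^{2\beta}\leq\max\{p^{1+2\beta},\log^3T\}\leq2T$. Hence $p\|\tau\|_{L^p}\leq e\sqrt{2pT}$.

Let $s:=p/2$. Choosing $s$ distinct indices one after another shows that
\[
(Q-s\tau^2)_+^s\leq s!\,\es_s(a_1^2,\ldots,a_T^2).
\]
By \eqref{eq_hmom}, every product of $a_t^2$ over distinct indices has mean at most one. So the right side has mean at most $T^s$, and $\|Q\|_{L^s}\leq T+s\|\tau\|_{L^p}^2$. We conclude that
\[
\|\Xi_j\|_{L^p}\leq\sqrt{pT}+2p\|\tau\|_{L^p}\leq(1+2\sqrt2\,e)\sqrt{pT}\leq9\sqrt{pT}.\qedhere
\]
\end{proof}

\subsection{Comparison with GTVMin}

Fix $D\in\mathbb{D}_k$ and a feasible point $w$ of \eqref{eq_opt}. Assign to the dummy nodes the vector of the last real node. On the chosen block, let $u_1,\ldots,u_b$ be the vectors $w^{(i)}$ in order, and let $l(t):=\lceil t/m_0\rceil$.

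\emph{Linearization.} Let $i$ be the node of step $t$, and let $\bar g$ be the conditional mean of $g(w_t;z_t)$. Then $\|\bar g\|\leq\sigma$. For $u\in\cW$, the projection satisfies $\ip{x_t-w_t}{x_t-u}\geq\|x_t-w_t\|^2$. Therefore
\[
L_i(w_t)-L_i(u)\leq\ip{\bar g}{x_t-u}+\sigma\|x_t-w_t\|\leq2\sigma\,\E_{F_r}[\ip{h_t}{x_t-u}\mid\cF_{t-1}].
\]
Using convexity for the averaged output, and $N\leq2n/b$, we obtain
\begin{equation}
\label{eq_lin}
\frac1n\sum_{i=1}^n\big(\E\,L_i(\widehat w^{(i)})-L_i(w^{(i)})\big)\leq\frac{4\sigma}T\max\{\mathrm{Reg},0\},\qquad\mathrm{Reg}:=\E\sum_{t=1}^T\ip{h_t}{x_t-u_{l(t)}}.
\end{equation}

\emph{Summation by parts.} Put $u_{b+1}:=0$ and
\[
\Omega:=\sum_{l=1}^b\|u_l-u_{l+1}\|_D\leq2bB.
\]
Let $a^{j,l}:=(\ip{v_j}{h_t})_{t\leq lm_0}$, and let $S_{j,l}$ be the sum of this sequence. Then
\begin{equation}
\label{eq_abel}
-\sum_{t=1}^T\ip{h_t}{u_{l(t)}}=-\sum_{l=1}^b\Big\langle\sum_{t\leq lm_0}h_t,\ u_l-u_{l+1}\Big\rangle\leq\Omega\max_{j,l}|S_{j,l}|.
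\end{equation}

\emph{The potential.} Put $\Lambda:=\sqrt{pT}$, $\mu:=(kb^2)^{1/p}$, $c_1:=28\cdot9$ and
\[
H:=\frac1{kb}\sum_{j=1}^k\sum_{l=1}^b\frac{2^p\,p!\,\es_p(a^{j,l})}{(c_1\Lambda)^p},\qquad\Upsilon:=\frac1k\sum_{j=1}^k\Big(\frac{\Xi_j}{9\Lambda}\Big)^p.
\]
Lemma \ref{lem_xi} gives $\E\Upsilon\leq1$. By Lemma \ref{lem_poly}, the variable $X:=\max_{j,l}|S_{j,l}|/(c_1\mu\Lambda)$ satisfies
\[
X^p\leq\frac{1}{kb^2}\sum_{j,l}\frac{S_{j,l}^p}{(c_1\Lambda)^p}\leq\frac{H+\Upsilon}{b}.
\]
Since $X\leq1+X^p$ and $\Omega\leq2bB$, \eqref{eq_abel} becomes
\begin{equation}
\label{eq_comp}
-\sum_{t=1}^T\ip{h_t}{u_{l(t)}}\leq c_1\mu\Lambda\big(\Omega+2BH+2B\Upsilon\big).
\end{equation}

\emph{The comparison rule.} For $|I|=p$, the monomial $\prod_{t\in I}\ip{v_j}{h_t}$ equals $\theta^{-p}\ip{V}{Z_1-Z^0}$. Here $V$ is the unit product with $V_t=(0,v_j)$ for $t\in I$ and $V_t=(1,0)$ otherwise. Since $p!\binom Tp\leq T^p$ and $\theta\Lambda=p$, we can write $H=\ip{G_0}{Z_1-Z^0}$ for a fixed tensor $G_0$ with
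\[
\|G_0\|_*\leq\Big(\frac{2T}{c_1p}\Big)^p\leq\frac K{c_1}.
\]
Suppose that $\mu\Lambda\leq T$. Then $G:=-2Bc_1\mu\Lambda\,G_0$ has nuclear norm at most $2BTK\leq2BK^2$. Add the inequality of Lemma \ref{lem_regret} to the expectation of \eqref{eq_comp}. The terms containing $H$ cancel, leaving
\begin{equation}
\label{eq_reg}
\mathrm{Reg}\leq c_1\mu\Lambda\,(\E\Omega+2B)+9B.
\end{equation}
If $\mu\Lambda>T$, apply Lemma \ref{lem_regret} with $G=0$. By \eqref{eq_hmom} and $\|u_l\|\leq\|u_l\|_D\leq B$, we have $|\E\ip{h_t}{u_{l(t)}}|\leq B$. This gives $\mathrm{Reg}\leq TB+9B$, so \eqref{eq_reg} holds again.

\emph{Averaging over the tree.} The tree paths between consecutive nodes of a depth-first order use each tree edge at most twice. The triangle inequality and Kirchhoff's theorem therefore give, after averaging over the tree,
\[
\E\Omega\leq B+\frac{2\,\TV_D(w)}N\leq B+\frac{2b}n\TV_D(w).
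\]
Insert this and \eqref{eq_reg} into \eqref{eq_lin}, and use $\mu\Lambda\geq1$ and $T\geq bm/5$. The average excess loss is
\[
O\Big(\sigma(kb^2)^{1/p}\sqrt{\frac p{bm}}\,\Big(B+\frac bn\TV_D(w)\Big)\Big).
\]
The method depends on neither $D$ nor $w$, so taking the infimum over both proves \eqref{eq_main}. The operation count follows from Section \ref{sec_method}, since $d,K\leq n$. \hfill$\square$

\section{Proof of Theorem \ref{thm_lower}}
\label{sec_lower}

Let $\cW:=\{w\in\R^k:w\geq0,\ \sum_jw_j=B\}$. Take the loss $\sigma B-\ip zw$, so that $g(w;z)=-z$. Put
\[
\kappa:=\min\Big\{1,\sqrt{\frac{\log k}{4bm}}\Big\}.
\]
Cut the path into segments of $b$ nodes. Give each segment an independent uniform label $J\in\{1,\ldots,k\}$. A data point in that segment has independent coordinates in $\{\pm\sigma\}$, with mean $\kappa\sigma$ in coordinate $J$ and mean zero elsewhere. Then $\E zz^T=\sigma^2I$, and \eqref{eq_tail} holds for the standard basis with $\beta=0$.

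Let $w^{(i)}$ be $B$ times the $J$th basis vector. All $\omega_{i,i'}$ equal one on a path, so $\TV_D(w)\leq2Bn/b$.

Fix a node $i$ and draw a guess $\widehat J$ from the probability vector $\widehat w^{(i)}/B$. The expected excess loss at $i$ equals $\kappa\sigma B\,\mathbb{P}(\widehat J\neq J)$. Data outside the segment of $i$ are independent of $J$. Each data point inside has Kullback--Leibler divergence at most $\kappa^2$ from the uniform law on $\{\pm\sigma\}^k$. The mutual information between $J$ and the data is thus at most $bm\kappa^2\leq\frac14\log k$. Fano's inequality gives
\[
\mathbb{P}(\widehat J=J)\leq\frac14+\frac{\log2}{\log k}\leq\frac34.
\]
Averaged over the nodes and the labels, the excess loss is at least $\kappa\sigma B/4$. Some choice of labels attains at least this average, which proves the claim. \hfill$\square$

\end{document}
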